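# The Unachievable Region Between Averaged and Merged Precision-Recall Areas

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision-recall (PR) results from several folds or tasks are combined either by averaging their areas or by merging the examples into one ranking. The two answers are known to differ. This paper determines exactly which pairs of answers are possible at each overall class skew. When folds are weighted by their positives, the merged area of calibrated models is between one and two times the average. For arbitrary models, optimally recalibrated, it is between one and four times the average. Both constants are sharp, and no function of the folds' sizes, skews and areas gives a better guarantee. We also find the exact joint range of the PR area and the recalibrated Brier score, and we construct the area-preserving summary PR curve that Boyd et al. (2012) asked for.

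## 1. Introduction

The area under the precision-recall curve (AUCPR) is seldom computed only once. Cross-validation gives one curve per fold, information retrieval gives one per query, and object detection gives one per category. To report a single number, one can average the areas or merge the examples and draw one curve. Averaging requires no comparison of scores across folds. Merging describes a system that applies one threshold to all examples.

Boyd et al. (2012) showed that part of PR space is unachievable. If a proportion $\pi$ of the examples is positive, every ranking has area at least
$$\mathrm{AUCPR}_{\mathrm{MIN}}(\pi)=1+\frac{(1-\pi)\ln(1-\pi)}{\pi}.$$
They regarded the merged area of calibrated models as the ideal summary for cross-validation, and warned that an average over folds of different skews can be optimistic. As a partial remedy they proposed averaging the normalized area
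$$\mathrm{AUCNPR}=\frac{\mathrm{AUCPR}-\mathrm{AUCPR}_{\mathrm{MIN}}}{1-\mathrm{AUCPR}_{\mathrm{MIN}}}.$$
They did not quantify how far an average can be from the ideal. They also posed the problem of finding a summary *curve* that respects both area and the unachievable region.

Other work bears on these questions without settling them. Forman and Scholz (2010) and Dave et al. (2021) compare merging and averaging empirically. Ramzi et al. (2021) bound how far the mean of average precision over batches can exceed its value on the whole data set. Durfee et al. (2022) show that calibrating each group is the best way to merge. For ratios of counts, such as precision at one threshold, the merged value is exactly a weighted average (see Prati and Johari, 2026), but AUCPR is not such a ratio. Closest to our subject, Pic et al. (2026) construct aggregated curves that preserve dominance and ROC concavity rather than area. Gain coordinates (Flach and Kull, 2015) and reweighting to a reference skew (Siblini et al., 2020) replace the area by a different quantity.

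We show that aggregation has an unachievable region of its own, and we determine it exactly. Let $A$ be the average AUCPR, with folds weighted by their numbers of positives. Let $M$ be the AUCPR obtained by recalibrating each fold and merging. Theorem 5 gives the set of achievable pairs $(A,M)$ at every overall skew. It implies that, whatever the number of folds and their skews,
$$A\le M\le \min\{2A,\ A+0.2078\ldots\}\quad\text{for calibrated models},$$
$$A\le M\le 4A\quad\text{for arbitrary models}.$$
None of the constants can be improved. The minimum area of Boyd et al. is the leftmost point of the second region, and the upper boundary of that region is traced by collections in which every fold lies on its minimum PR curve.

The same argument explains what AUCPR measures. At every skew, it is within a factor of two of $1-\mathrm{Brier}/\pi$, where the Brier score is computed after recalibration. Zhou et al. (2021) observed a close association between changes in the two scores in a numerical study. We give their exact joint range and show that no strictly proper loss has a better guarantee for selecting models by AUCPR. Finally, we solve the summary curve problem by an explicit change of coordinates and prove a uniqueness theorem for it.

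## 2. Achievable and Unachievable Pairs of Areas

We begin with definitions and an example. We then prove two inequalities that exclude some pairs, and show in Theorem 5 that they determine the whole region.

Following Boyd et al., we allow fractional counts. A *ranking* is a finite sequence of blocks of tied examples. It has $n$ examples, of which $\mathit{pos}$ are positive, and its skew is $\pi=\mathit{pos}/n$. Its *profile* $\eta(x)\in[0,1]$ is the fraction of positives in the block at depth $x$, with $\eta(x)=0$ for $x>n$. The true positive count and precision at depth $x$ are
$$T(x)=\int_0^x\eta(u)\,du,\qquad p(x)=\frac{T(x)}{x}.$$
This is the interpolation of Davis and Goadrich (2006), and
$$\mathrm{AUCPR}=\frac{F(\eta)}{\mathit{pos}},\qquad F(\eta)=\int_0^n p(x)\,\eta(x)\,dx .$$
We use the same formulas for measurable profiles. Multiplying all block lengths by a constant multiplies $F$ by that constant and leaves the PR curve unchanged.

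A ranking is *calibrated* if $\eta$ is nonincreasing, so that the fractions $\eta$ can themselves serve as scores. Isotonic recalibration replaces $T$ by its least concave majorant $\hat T$, with profile $\hat\eta$. This is the ROC convex hull (Fawcett and Niculescu-Mizil, 2007).

Now take rankings $\eta_1,\dots,\eta_k$, which we call folds, with $\mathit{pos}=\sum_i\mathit{pos}_i$. The *merged profile* $\eta_*$ lists the blocks of $\hat\eta_1,\dots,\hat\eta_k$ in decreasing order of their fractions. Define
$$A=\sum_i\frac{\mathit{pos}_i}{\mathit{pos}}\,\mathrm{AUCPR}_i=\frac{\sum_iF(\eta_i)}{\mathit{pos}},\qquad M=\frac{F(\eta_*)}{\mathit{pos}}.$$
Sorting collects the largest fractions first and $\hat T_i\ge T_i$, so
$$T_*\Big(\sum_i x_i\Big)\ge\sum_iT_i(x_i)\qquad\text{whenever }0\le x_i\le n_i. \tag{1}$$

**Definition 1.** A pair of numbers is *achievable at skew* $\pi\in(0,1)$ if it is a limit of pairs $(A,M)$ from finite collections of folds whose union has skew $\pi$.

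### 2.1. Unachievable Pairs

Consider three folds, each with 100 positives and 200 negatives. One is ranked perfectly. In the other two, every example has score $1/3$. All three are calibrated, and $A=5/9\approx0.556$. The merged ranking has 100 positives, then a tied block of 600 examples, then 200 negatives. Therefore
$$M=\frac1{300}\left(100+\int_0^{200}\frac{100+z}{100+3z}\,dz\right)=\frac59+\frac{2\ln7}{27}\approx0.700 .$$
The two summaries thus disagree even with identical skews and exact calibration. To bound the disagreement, we first rewrite the area.

**Lemma 1.** *Every profile satisfies $F(\eta)=\frac12\int_0^\infty p(x)^2\,dx$. Consequently $F$ is nondecreasing in $T$, and it is continuous under pointwise convergence of $T$ when the number of positives stays bounded.*

*Proof.* The function $T^2/(2x)$ has derivative $p\eta-p^2/2$ and tends to zero at both $0$ and $\infty$. Integrating gives the identity. Continuity follows by dominated convergence, because $p\le\min\{1,\mathit{pos}/x\}$. ∎

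Suppose we apply any nondecreasing map to the scores of each fold and then merge. At the end of each tied block, the result consists of initial segments of the folds. By Eq. (1) its true positive count is at most $T_*$ there, and by concavity of $T_*$ this holds at every depth. So $M$ is the largest area available from monotone recalibration. In particular, our upper bounds on $M$ also hold when the raw scores are merged.

**Theorem 2.** *Every collection of folds satisfies $M\ge\max\{A,\pi\}$.*

*Proof.* For a ranking and $0<t<1$, let
$$R(t)=\max\{T(x):0\le x\le n,\ T(x)\ge tx\}.$$
At most $R(t)$ positives are retrieved at a precision of $t$ or more. Hence $F\le\int_0^1R(t)\,dt$, with equality when $p$ is nonincreasing, as it is for $\eta_*$.

Choose $x_i$ attaining $R_i(t)$ in fold $i$, and put $x=\sum_ix_i$. Eq. (1) gives $T_*(x)\ge\sum_iR_i(t)\ge tx$. Thus $R_*(t)\ge\sum_iR_i(t)$, and integration gives $M\ge A$. The merged precision decreases to $\pi$ at the last example, so $M\ge\pi$. ∎

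For the opposite direction, we bound a fold's area from below by a quantity that merging preserves. On $[0,1]$ define the continuous, strictly convex functions
$$c_{\rm sq}(t)=t^2,\qquad c_{\min}(t)=t+(1-t)\ln(1-t)=\sum_{j\ge1}\frac{t^{j+1}}{j(j+1)} .$$
A single tied block of length $m$ and fraction $t$ has $F=m\,c_{\rm sq}(t)$. The same examples in the *worst order*, with all negatives first, have $F=m\,c_{\min}(t)$, since $c_{\min}(t)=t\cdot\mathrm{AUCPR}_{\mathrm{MIN}}(t)$.

**Theorem 3.** *Every ranking satisfies $F(\eta)\ge\int c_{\min}(\hat\eta)$. Every calibrated ranking satisfies $F(\eta)\ge\int c_{\rm sq}(\eta)$.*

*Proof.* The second claim holds because $p\ge\eta$ for a nonincreasing profile.

For the first, let $[u,u+m]\subseteq[0,n]$ be a maximal interval on which $\hat T$ is linear, with slope $t$. We have $T=\hat T$ at its endpoints, so it contains $tm$ positives and $(1-t)m$ negatives. Concavity gives $T(u)\ge tu$. When $z$ of its positives have been retrieved, the precision is at least
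$$\frac{T(u)+z}{u+z+(1-t)m}\ \ge\ \frac{z}{z+(1-t)m}.$$
The inequality holds because the right side is at most $t$ and $T(u)\ge tu$. Integrating the right side over $0<z\le tm$ gives $m\,c_{\min}(t)$. Sum over the intervals. ∎

Merging only rearranges the recalibrated blocks. Therefore
$$A\ \ge\ \frac1{\mathit{pos}}\int c(\eta_*), \tag{2}$$
with $c=c_{\min}$ for arbitrary folds and $c=c_{\rm sq}$ for calibrated folds.

### 2.2. The Unachievable Region

Eq. (2) leads us to maximize $F(\eta)$ for a given value of $\int c(\eta)$. By Lemma 1, this is an extremal problem for Hardy's averaging operator $\eta\mapsto p$. Hardy's inequality (Hardy et al., 1952) states in our notation that $F(\eta)\le2\int\eta^2$. Melas (2009) studies related constrained problems for this operator through their extremal functions. We need a version with bounded profiles and fixed skew, which we prove directly.

Let $c$ be continuous and strictly convex on $[0,1]$, with $c(0)=0$. Let $c^*(y)=\max_{0\le t\le1}\{yt-c(t)\}$, and let $\psi(y)$ be the maximizer. Then $\psi=(c^*)'$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Call a measurable profile *feasible* if it has length $n=1/\pi$ and $\int\eta=1$.

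**Theorem 4.** *For each $\kappa>0$ and $0<\pi<1$, there is a unique pair consisting of a number $y_0$ and a function $P$ on $[y_0,\infty)$ such that*
$$P'(y)=\kappa\left(1-\frac{\psi(y)}{P(y)}\right),\qquad P(\infty)=1,\qquad P(y_0)=\pi,\qquad P>\pi\text{ on }(y_0,\infty). \tag{3}$$
*The maximum of $F(\eta)-\kappa\int c(\eta)$ over feasible profiles is*
$$K_c(\kappa,\pi)=\pi-\kappa y_0+\frac{\kappa\,c^*(y_0)}{\pi}.$$
*For $c(\pi)/\pi\le a\le c(1)$, define*
$$U_c(a,\pi)=\inf_{\kappa>0}\{\kappa a+K_c(\kappa,\pi)\}.$$
*Every feasible profile with $\int c(\eta)\le a$ has $F(\eta)\le U_c(a,\pi)$. Some nonincreasing feasible profile attains equality in both.*

*Proof.* **Existence of a maximizer.** Decreasing rearrangement preserves $\int c(\eta)$ and does not decrease $T$. By Helly's selection theorem, every sequence of nonincreasing feasible profiles has an almost everywhere convergent subsequence. Both $F$ and $\int c$ converge along it. So $F-\kappa\int c$ has a maximizer $\eta$.

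**Form of a maximizer.** Let $p$ be its precision, and put
$$g(x)=\int_x^\infty\frac{p(u)}u\,du\ \le\ 1+\max\{0,\ln(1/x)\}.$$
For any feasible $\zeta$, Lemma 1, convexity of the square and Fubini's theorem give
$$F(\zeta)\ge F(\eta)+\int_0^n g\,(\zeta-\eta).$$
It follows that $\eta$ also maximizes $\int_0^n\big(g\zeta-\kappa c(\zeta)\big)$ over feasible $\zeta$.

By the intermediate value theorem, there is a constant $\mu$ for which $\psi((g-\mu)/\kappa)$ is feasible. At each $x$, this function uniquely maximizes $(g(x)-\mu)t-\kappa c(t)$ over $t\in[0,1]$. Hence, after a change on a null set,
$$\eta(x)=\psi(y(x)),\qquad y(x)=\frac{g(x)-\mu}{\kappa}\qquad(0<x\le n).$$
In particular, $\eta$ is continuous and nonincreasing, so $p(0+)=\eta(0+)>0$. Then $g(0+)=\infty$, which forces $\eta(0+)=p(0+)=1$. Since $\eta$ is not constant, $p(x)>\pi$ for $x<n$. Differentiation gives
$$x\,y'=-p/\kappa,\qquad x\,p'=\eta-p. \tag{4}$$
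Thus $y$ is strictly decreasing, and $p$ as a function of $y$ satisfies Eq. (3) with $y_0=y(n)$.

**Uniqueness.** If $P$ and $Q$ both satisfy Eq. (3), their difference $D$ obeys $D'=\kappa\psi D/(PQ)$ on their common domain. So $|D|$ is nondecreasing and tends to zero at infinity, and $D=0$. The last two conditions in Eq. (3) then make the left endpoints equal. Eq. (4) gives $x=n\exp\big(-\int_{y_0}^y\kappa/P\big)$, which determines the maximizer. Call it $\eta_\kappa$.

**Value.** Put $W(x)=T\,(p-\kappa y)+\kappa x\,c^*(y)$. Using Eq. (4) and $c^*(y)=y\eta-c(\eta)$,
$$W'=\eta(p-\kappa y)+p(\eta-p)+p^2+\kappa c^*(y)-\eta p=p\eta-\kappa c(\eta).$$
Near zero, $y$ and $c^*(y)$ are $O(\ln(1/x))$, so $W(0+)=0$. The maximum is therefore $W(n)=K_c(\kappa,\pi)$. The upper bound by $U_c$ follows at once.

**Equality.** Helly's theorem and uniqueness show that $a(\kappa)=\int c(\eta_\kappa)$ is continuous in $\kappa$. As $\kappa\to0$, every limit point of $\eta_\kappa$ maximizes $F$. It is thus the perfect ranking, and $a(\kappa)\to c(1)$. As $\kappa\to\infty$, every limit point minimizes $\int c$. By Jensen's inequality it is the constant $\pi$, so $a(\kappa)\to c(\pi)/\pi$ and $F(\eta_\kappa)\to\pi$.

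Every $a$ strictly between these limits equals some $a(\kappa)$. For this $\kappa$ we have $F(\eta_\kappa)=\kappa a+K_c\ge U_c(a,\pi)$, so equality holds. At the endpoints, use the identity
$$\kappa a+K_c=F(\eta_\kappa)+\kappa\big(a-a(\kappa)\big).$$
Letting $\kappa\to0$ gives $U_c(c(1),\pi)\le1$. Since $a(\kappa)\ge c(\pi)/\pi$, letting $\kappa\to\infty$ gives $U_c(c(\pi)/\pi,\pi)\le\pi$. The perfect and constant profiles attain these two values. ∎

Write $U_{\rm sq}$ and $U_{\min}$ for the functions obtained from $c_{\rm sq}$ and $c_{\min}$. We can now state the main result.

**Theorem 5.** *The pairs achievable at skew $\pi$ are exactly those satisfying*
$$\mathrm{AUCPR}_{\mathrm{MIN}}(\pi)\le A\le1,\qquad\max\{A,\pi\}\le M\le U_{\min}(A,\pi).$$
*The pairs achievable with calibrated folds are exactly those satisfying*
$$\pi\le A\le1,\qquad A\le M\le U_{\rm sq}(A,\pi).$$

*Proof.* Scale to $\mathit{pos}=1$, and let $c$ be $c_{\min}$ or $c_{\rm sq}$ as appropriate. In both cases, the stated range for $A$ is $[c(\pi)/\pi,1]$.

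Eq. (2) and Jensen's inequality give $A\ge\int c(\eta_*)\ge c(\pi)/\pi$. Theorems 2 and 4 give the bounds on $M$. The stated set is closed, because $U_c(\cdot,\pi)$ is an infimum of affine functions. So it contains every achievable pair.

Conversely, let $(a,b)$ be in the stated set. Start with the profile attaining $U_c(a,\pi)$, and move along the line segment to the constant profile $\pi$. Along the segment, profiles remain feasible and nonincreasing, and $\int c\le a$ by convexity. The value of $F$ moves continuously from $U_c(a,\pi)$ to $\pi$, so it equals $b$ somewhere. Average that profile over the cells of a fine partition. This gives a nonincreasing step profile $\eta$ with $\int c(\eta)\le a$ and $F(\eta)$ as close to $b$ as we wish.

There are two ways to obtain $\eta$ as a merged profile.

1. Use $\eta$ as the only fold. Then $A=F(\eta)$.
2. Make each block a separate fold. Leave it tied in the calibrated case, and put it in the worst order otherwise. Append any block without positives to the bottom of another fold. Then $A=\int c(\eta)$.

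Take the first collection scaled by $\theta\in[0,1]$ together with the second scaled by $1-\theta$. The merged profile is still $\eta$, while $A$ ranges over $[\int c(\eta),F(\eta)]$. Choose $A=\min\{a,F(\eta)\}$. Since $a\le b$, the resulting pairs converge to $(a,b)$. ∎

For calibrated models, Eq. (3) has an elementary solution. Since $\pi$ denotes skew, we write $\varpi=3.14159\ldots$ for the circle constant.

**Corollary 6.** *For $0<\varphi<\varpi$, let $\kappa=1-\cos\varphi$ and $C(\kappa)=e^{-\varphi\tan(\varphi/2)}$. At every skew, calibrated folds satisfy*
$$M\le\kappa A+C(\kappa). \tag{5}$$
*If $\pi\le C(\kappa)$, equality holds at an achievable pair with*
$$A=C(\kappa)\,\frac{1+\varphi/\sin\varphi}{1+\cos\varphi}.$$
*Moreover, $M\le\min\{2A,\ A+e^{-\varpi/2}\}$ for calibrated folds and $M\le4A$ for arbitrary folds. The constants $2$, $e^{-\varpi/2}$ and $4$ are the best that hold for all skews.*

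*Proof.* Here $\psi(y)$ is $y/2$ clipped to $[0,1]$. Put $\tau=\tan(\varphi/2)$, and for $0\le u\le\varphi$ define
$$\eta=e^{-\tau u}\,\frac{\sin(\varphi-u)}{\sin\varphi},\qquad p=e^{-\tau u}\,\frac{\cos(u-\varphi/2)}{\cos(\varphi/2)} .$$
The addition formulas and $\tau\sin\varphi=\kappa$ give
$$\frac{d\eta}{du}=-\frac{\tau p}{\kappa},\qquad\frac{dp}{du}=2\tau(\eta-p)=-2\tau e^{-\tau u}\frac{\sin u}{\sin\varphi}.$$
So $(y,P)=(2\eta,p)$ solves the differential equation in Eq. (3), running monotonically from $(2,1)$ to $(0,C)$. Extend it by $P=1$ for $y\ge2$ and by $P=C+\kappa y$ for $-C/\kappa<y\le0$.

If $\pi\le C$, then $y_0=(\pi-C)/\kappa$ and $c^*(y_0)=0$, so $K_c=C$. If $\pi>C$, then $K_c\le C$, because appending negatives lowers the skew and changes neither $F$ nor $\int c$. This proves Eq. (5).

When $\pi\le C(\kappa)$, the profile $\eta_\kappa$ gives an achievable pair with equality. That pair also satisfies Eq. (5) at all nearby values of $\kappa$. Hence $A=-C'(\kappa)$, which is the stated formula.

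Taking $\varphi=\varpi/2$ gives the sharp additive bound. Letting $\varphi\to\varpi$ gives $F(\eta)\le2\int\eta^2$. Since $c_{\min}(t)\ge t^2/2$, Eq. (2) then gives both multiplicative bounds.

For their sharpness, note that $C(\kappa)>0$ for every $\kappa<2$. So for each $\varepsilon>0$, some nonincreasing step profile satisfies the first of the inequalities
$$F(\eta)>(2-\varepsilon)\int c_{\rm sq}(\eta),\qquad F(\eta)>(4-\varepsilon)\int c_{\min}(\eta). \tag{6}$$
To obtain a profile satisfying the second, take one satisfying the first with $\varepsilon/2$ and multiply it by a small $\delta>0$. This works because $F(\delta\eta)=\delta^2F(\eta)$ and $c_{\min}(\delta t)/\delta^2\to t^2/2$. Splitting these profiles into folds as in Theorem 5 completes the proof. ∎

Table 1 lists three points on the boundary. When $\pi>C(\kappa)$, the same solution gives $K_c=\pi-2\kappa\eta+\kappa\eta^2/\pi$, evaluated at the $u$ where $p=\pi$.

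*Table 1. Largest merged area of calibrated folds with a given average. Each row is an upper bound at every skew and is achievable when $\pi\le C(\kappa)$. Values are rounded.*

| $\kappa$ | $C(\kappa)$ | Average $A$ | Largest $M$ |
|---|---|---|---|
| 3/2 | 0.027 | 0.182 | 0.299 |
| 1 | 0.208 | 0.534 | 0.742 |
| 1/2 | 0.546 | 0.805 | 0.949 |

The bounds do not depend on interpolation or on ties. For a finite list without ties, average precision (AP) is the mean of the precisions at its positives. An *interleaving* of several lists is a single list that preserves the order within each.

**Theorem 7.** *Let $\overline{\mathrm{AP}}$ be the mean AP of several lists, weighted by their numbers of positives. Let $\mathrm{AP}^*$ be the largest AP of an interleaving. Then*
$$\overline{\mathrm{AP}}\le\mathrm{AP}^*\le U_{\min}(\overline{\mathrm{AP}},\pi)\le4\,\overline{\mathrm{AP}},$$
*and the constant $4$ is sharp.*

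*Proof.* Build an interleaving from the bottom. Move the trailing negatives of all lists to the last free positions. Among the nonempty remaining lists, choose the one with the smallest fraction of positives, and move its last element to the last free position. This element is positive. Its precision in the interleaving is the fraction of positives in all the remaining lists together, which is at least its precision in its own list. Repeating these steps proves the first inequality.

If the $j$th positive of an interleaving has rank $x$, then $T_*(x)\ge j$ by Eq. (1). Merged precision is nonincreasing, so it is at least $j/x$ while $T_*$ runs from $j-1$ to $j$. Thus $\mathrm{AP}^*\le M$. Also $A\le\overline{\mathrm{AP}}$, because interpolated precision does not decrease while a positive is being retrieved. Since $U_{\min}$ is nondecreasing in its first argument, Theorem 5 and Corollary 6 give the upper bounds.

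For sharpness, take worst-order folds with rational counts and $M>(4-\varepsilon)A$. Scale them to large integer counts, so that $\overline{\mathrm{AP}}$ approaches $A$. Then take many copies of each and concatenate whole lists in decreasing order of skew. After rescaling, the true positive count of this interleaving converges to $T_*$. Its AP is at least its AUCPR, which converges to $M$ by Lemma 1. ∎

## 3. Summaries that Account for the Unachievable Region

We next ask whether a different summary would serve better than the average area. We consider scores first and curves second.

### 3.1. Summary Scores

One might hope to predict $M$ more closely by correcting each area for its skew, as AUCNPR does. No such correction improves the factors in Corollary 6.

**Theorem 8.** *For every $\varepsilon>0$, there are folds of equal size and equal skew, and two calibrated models, such that the models have the same AUCPR on each fold but their merged areas differ by a factor greater than $2-\varepsilon$. Without calibration, the factor can exceed $4-\varepsilon$.*

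*Proof.* Take the appropriate $c$ and step profile $\eta$ from Eq. (6), discarding blocks without positives. Let its blocks have lengths $m_j$ and fractions $t_j$. Perturb the lengths so that every $m_jc(t_j)$ is rational. We can then cut the blocks into $k$ pieces that all have the same value $v$ of length times $c(\text{fraction})$. Thus $kv=\int c(\eta)$.

Fix $Q$ larger than the number of positives in any piece, so that $Q>v$. Enlarge each piece to a fold with $Q$ positives and $n$ examples, and let $n\to\infty$.

The first model puts the piece at the top of its fold, tied or in the worst order as appropriate, and ties the remaining examples. The fraction of positives in this last block tends to zero. By Lemma 1, $F$ tends to $v$ on each fold and to $F(\eta)$ after merging.

The second model puts $z_i$ positives at the top of fold $i$ and ties the rest. As $z_i$ runs from $0$ to $Q$, its value of $F$ runs continuously from $Q^2/n$ to $Q$. For large $n$ we can therefore match the first model exactly on every fold. Since $F\ge z_i$, we have $z_i\le v+o(1)$. By Lemma 1, the merged value of $F$ is at most $kv+o(1)$. The ratio of the merged areas is thus at least $F(\eta)/\int c(\eta)-o(1)$. ∎

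Increasing each $z_i$ slightly gives a form of Simpson's paradox. One model wins on every fold, yet loses after merging by a factor approaching 2 or 4. By Theorem 2 and Corollary 6, no larger reversal is possible.

There is, however, a closely related score that aggregates exactly. Define
$$B=\frac1{\mathit{pos}}\int\hat\eta^2=1-\frac{\mathrm{Brier}}{\pi},$$
where $\mathrm{Brier}=\frac1n\int\hat\eta(1-\hat\eta)$ is the mean squared error after isotonic recalibration. The merged value of $B$ equals the average of the folds' values, weighted by positives.

**Theorem 9.** *At skew $\pi$, the closure of the set of pairs $(B,\mathrm{AUCPR})$ over all rankings is*
$$\pi\le B\le1,\qquad\mathrm{AUCPR}_{\mathrm{MIN}}(B)\le\mathrm{AUCPR}\le U_{\rm sq}(B,\pi).$$
*For calibrated rankings, the same holds with lower bound $B$. In particular, every ranking satisfies $B/2\le\mathrm{AUCPR}\le2B$.*

*Proof.* Scale to $\mathit{pos}=1$. Jensen's inequality and $\hat\eta\le1$ give $\pi\le B\le1$. Lemma 1 and Theorem 4 give $F(\eta)\le F(\hat\eta)\le U_{\rm sq}(B,\pi)$, which is at most $2B$.

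The series for $c_{\min}$ shows that $\mathrm{AUCPR}_{\mathrm{MIN}}(t)$ is convex and at least $t/2$. Apply Theorem 3, and then Jensen's inequality for the probability measure $\hat\eta\,dx$:
$$F(\eta)\ge\int\mathrm{AUCPR}_{\mathrm{MIN}}(\hat\eta)\,\hat\eta\,dx\ge\mathrm{AUCPR}_{\mathrm{MIN}}(B).$$
Theorem 3 also gives the calibrated lower bound.

For the converse, put all positives in one block of fraction $B$, followed by the remaining negatives. The area is $B$ if this block is tied, and $\mathrm{AUCPR}_{\mathrm{MIN}}(B)$ if it is in the worst order. Convex combinations of these two profiles have the same $\hat\eta$ and attain all areas in between.

Next, approximate the extremal profile of Theorem 4 by a calibrated step profile. Merge a copy of it scaled by $\theta$ with a copy, scaled by $1-\theta$, of the tied ranking having the same $B$. The skew and $B$ stay fixed, and the area moves continuously between the two end values. This fills the rest of the set in the limit. ∎

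Since $B\ge\pi$, the lower bound contains the minimum area theorem of Boyd et al. Their formula remains valid, and remains sharp, when the skew is replaced by the larger quantity $B$.

### 3.2. Summary Curves

We now treat precision as a function of recall $r$. Put $\lambda=(1-\pi)/\pi$. An *achievable curve* at skew $\pi$ has the form
$$p(r)=\frac r{r+\lambda f(r)},$$
where the false positive rate $f:(0,1)\to[0,1]$ is nondecreasing. We identify curves that agree almost everywhere. The minimum PR curve is $p_{\min}(r)=r/(r+\lambda)$. The *normalized area between* two curves is $\int|p_1-p_2|\,dr$ divided by $1-\mathrm{AUCPR}_{\mathrm{MIN}}(\pi)$.

Rescaling precision at each recall removes the unachievable region but distorts areas, which is the obstacle Boyd et al. identified. We cancel the distortion by rescaling recall as well. With $L=-\ln(1-\pi)$, define
$$s=\frac{\ln(1+r/\lambda)}{L},\qquad q=\frac{p-p_{\min}(r)}{1-p_{\min}(r)}. \tag{7}$$
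This is the triangular map of Rosenblatt (1952), applied to the uniform distribution on the achievable region. It maps that region onto the unit square. It remains to check that an average formed in these coordinates corresponds to an achievable curve.

**Theorem 10.** *Take achievable curves at skews $\pi_1,\dots,\pi_k$ and nonnegative weights $w_i$ summing to one. Transform each curve by Eq. (7), form $\bar q(s)=\sum_iw_iq_i(s)$, and invert Eq. (7) at any skew $0<\pi_0\le\min_i\pi_i$. The resulting summary curve has these properties.*

1. *It is achievable at skew $\pi_0$.*
2. *Its AUCNPR is $\sum_iw_i\,\mathrm{AUCNPR}_i$.*
3. *Changing curve $i$ by normalized area $d$ changes the summary by normalized area exactly $w_id$.*
4. *It preserves dominance, and it equals the usual vertical average when every $\pi_i=\pi_0$.*

*Proof.* Since $\lambda L=1-\mathrm{AUCPR}_{\mathrm{MIN}}$, we have
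$$ds=\frac{(1-p_{\min})\,dr}{1-\mathrm{AUCPR}_{\mathrm{MIN}}}.$$
Hence $\int q\,ds$ is the AUCNPR, and $\int|q_1-q_2|\,ds$ is the normalized area between two curves. Properties 2 and 3 follow. Property 4 holds because, at a fixed skew, $s$ depends only on $r$ and $q$ is an increasing affine function of $p$.

For property 1, substitution gives
$$p_{\min}=1-e^{-Ls},\qquad(1-e^{-Ls})\,\frac{1-q}{q}=\frac f{1-f}\in[0,\infty].$$
So $f$ is nondecreasing exactly when, for all $s<s'$,
$$q(s')\le\frac{\rho\,q(s)}{1+(\rho-1)q(s)},\qquad\rho=\frac{1-e^{-Ls'}}{1-e^{-Ls}}=\exp\int_s^{s'}\frac{L\,du}{e^{Lu}-1}. \tag{8}$$
Let $\mathcal Q_\pi$ be the set of functions $q:(0,1)\to[0,1]$ satisfying Eq. (8). Since $\rho>1$, the bound is concave in $q(s)$, so $\mathcal Q_\pi$ is convex. The bound is nondecreasing in $\rho$, and $\rho$ is strictly decreasing in $L$. Therefore $\mathcal Q_{\pi_i}\subseteq\mathcal Q_{\pi_0}$ for every $i$, and $\bar q\in\mathcal Q_{\pi_0}$. ∎

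This method moves each curve to a common skew and then averages vertically. The next theorem shows that area preservation forces both the direction of the move and its formula.

**Theorem 11.** *A map from the achievable curves at skew $\pi$ to those at skew $\pi'$ that preserves the normalized area between every two curves exists if and only if $\pi'\le\pi$. Exactly one such map also preserves AUCNPR and commutes with vertical averaging, namely the map that leaves $q(s)$ unchanged.*

*Proof.* We are asking for an $L^1$ isometry $\Phi:\mathcal Q_\pi\to\mathcal Q_{\pi'}$. If $\pi'\le\pi$, the inclusion has all the stated properties.

Suppose $\pi'>\pi$. Then $\mathcal Q_{\pi'}\subseteq\mathcal Q_\pi$, and both sets are compact by Helly's theorem applied to $f$. Let $q\in\mathcal Q_\pi$ correspond to $f\equiv1/2$. It attains equality in Eq. (8) for every $s<s'$, and so violates Eq. (8) at skew $\pi'$ for every such pair. Its distance $\delta$ from $\mathcal Q_{\pi'}$ is thus positive. If $\Phi$ existed, then for $i<j$,
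$$\|\Phi^iq-\Phi^jq\|_1=\|q-\Phi^{j-i}q\|_1\ge\delta .$$
This contradicts compactness, as in the classical proof that an isometry of a compact space into itself is onto.

For uniqueness, preservation of AUCNPR forces $\Phi$ to fix the constants $0$ and $1$. By averaging, it fixes $1/2$. Let $h_t\in\mathcal Q_\pi$ be the indicator of $(0,t)$. Then
$$\|\Phi h_t-\tfrac12\|_1=\|h_t-\tfrac12\|_1=\tfrac12,$$
so $\Phi h_t$ takes only the values $0$ and $1$ almost everywhere. By Eq. (8), a curve that reaches $0$ stays there. As $\Phi h_t$ has area $t$, it equals $h_t$.

Finally, $\Phi$ preserves $\int\min\{q_1,q_2\}=\frac12\int(q_1+q_2-|q_1-q_2|)$. Taking $q_2=h_t$ gives $\int_0^t\Phi q=\int_0^tq$ for every $t$. Hence $\Phi q=q$. ∎

## 4. Discussion and Recommendations

These results are deterministic statements about the evaluated rankings. The quantity $M$ uses each fold's own labels to recalibrate. It is therefore a ceiling on what merging could achieve on those data, and it may be optimistic for new data. With that qualification, the results support several recommendations.

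### 4.1. Folds in Cross-Validation

We recommend *weighting each fold's AUCPR by its number of positives*. This average never exceeds the ideal merged area, however much the skews vary. By Theorem 8, no function of the sizes, skews and areas confines $M$ to an interval with a smaller worst-case ratio.

The optimism of an unweighted average relative to $M$ thus comes from its weights, and normalization does not remove it. Take two folds of size $n$. The first has one positive, ranked at the top. The second has 99 positives and ties all its examples. As $n\to\infty$, the unweighted means of AUCPR and AUCNPR both tend to $1/2$, while $A$ and $M$ tend to $1/100$.

When mean AUCNPR is the quantity of interest, Theorem 10 supplies a curve whose area agrees with the reported number. The folds' random guessing curves should be summarized in the same way and shown as the baseline, since their AUCNPR depends on skew.

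### 4.2. Collections of Different Tasks

Queries, labels and predicates are often meant to count equally. Giving each example in task $i$ the weight $1/\mathit{pos}_i$ leaves that task's curve unchanged and makes $A$ the unweighted mean. Theorem 5 then applies to the merged data with these weights. So the best calibration across tasks gives at least the mean AUCPR and at most four times that mean, even with thousands of tasks.

The area under the ROC curve behaves differently. Take one task that is almost entirely positive and another that is almost entirely negative, and tie all examples within each. Both ROC areas are $1/2$, while the merged ROC area is arbitrarily close to $1$. The task sizes can be chosen to give any overall skew. Chance performance on every task is thus compatible with a nearly perfect merged ROC curve. In PR space, a small weighted average forces a small merged area.

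### 4.3. Selecting Models with a Proper Loss

Models are often selected by a loss and then judged by AUCPR. Among any calibrated models on one data set, Theorem 9 shows that the model with the lowest Brier score has at least half the best AUCPR. No strictly proper loss guarantees a larger fraction.

**Theorem 12.** *Fix a strictly proper loss whose minimum expected loss is finite at every class probability, and let $0<\varepsilon<1$. There are two calibrated models on one data set such that the model with strictly higher loss has more than $2-\varepsilon$ times the AUCPR of the other.*

*Proof.* The total loss of a calibrated profile is $-\int_0^n c(\eta)$, where $-c(t)$ is the minimum expected loss at class probability $t$. Strict propriety makes $c$ strictly convex (Gneiting and Raftery, 2007).

By Eq. (6), choose a calibrated step profile $\eta$, with lengths $m_j$ and fractions $t_j>0$, and a number $S$ such that
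$$\sum_jm_jt_j^2<S<\frac{F(\eta)}{2-\varepsilon}.$$
Fix $Q>S/\min_jt_j$. The first model is $\eta$ followed by a tied block with $Q$ positives and small fraction $\delta$.

Subtracting an affine function from $c$ does not affect comparisons on one data set. After subtracting a supporting line at $\delta$, we may assume that $c(\delta)=0$ and $c>0$ elsewhere.

Let $t$ maximize $c(t_j)/t_j^2$ among the $t_j$. The second model has a top block of length $S/t^2$ and fraction $t$, and ties all remaining examples. For small $\delta$, this is a valid calibrated ranking of the same data. Its integral of $c$ is at least
$$\frac{S\,c(t)}{t^2}>\sum_jm_jc(t_j),$$
so its loss is strictly lower. As $\delta\to0$, Lemma 1 shows that $F$ tends to $F(\eta)$ for the first model and to $S$ for the second. The latter limit holds for each of the finitely many possible $t$. ∎

Log loss guarantees no constant fraction at all. Suppose one model places all positives in a top block of fraction $\sqrt\pi$. Another ranks a third of the positives first and ties the remaining examples. As $\pi\to0$, their total losses divided by $\mathit{pos}$ are asymptotic to $\frac12\ln(1/\pi)$ and $\frac23\ln(1/\pi)$. Log loss prefers the first, whose AUCPR is $\sqrt\pi$, to the second, whose AUCPR is at least $1/3$.

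## 5. Conclusion

Averaged and merged PR areas constrain each other, and Theorem 5 describes the constraint exactly at every overall skew. The same analysis gives the joint range of AUCPR and the recalibrated Brier score. Theorems 10 and 11 extend AUCNPR from a number to an achievable summary curve. Our regions allow any number of folds, and the exact boundary for a prescribed number remains open.
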